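# Devil's Staircase of the Relaxed Minimum Vertex Cover Problem in Random Graphs of Arbitrary Mean Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum vertex cover problem with a finite penalty $\gamma$ per violated edge is studied rigorously on Erdős–Rényi graphs of mean degree $c$. From a replica-symmetric calculation, Dote and Hukushima suggested that the ground-state cover ratio forms a devil's staircase in $\gamma$. We prove that, for every $c>0$, the cover ratio jumps at $\gamma$ if and only if $\gamma$ is a rational number in $(0,1]$. Replica symmetry is not assumed, so first-order transitions at irrational $\gamma$ are excluded in the glassy region as well. The proof joins two hypothetical coexisting phases in a block model with many length scales and shows that only finite zero-energy clusters can support their difference in density. Furthermore, the staircase changes character as $c$ grows. It consists entirely of jumps for $c\le1$, whereas for large $c$ there is an interval on which almost all of the increase is continuous.

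## I. Introduction

Constraints in combinatorial optimization are often replaced by penalty terms, particularly when a problem is given to an annealer or an Ising machine. The penalty coefficient sets the rate at which cost is exchanged for violated constraints. To tune it, one needs to know how the optimal solutions respond to it, and above all where they change abruptly.

The minimum vertex cover (MVC) problem on random graphs is a standard setting for such questions. With hard constraints it is solved by leaf removal for mean degree $c\le e$ [1,2], while replica symmetry breaking (RSB) is predicted for $c>e$ [3]. Dote and Hukushima [4] analyzed a finite penalty $\gamma$ under the replica-symmetric ansatz. They observed jumps of the cover ratio at $\gamma=1,1/2,1/3,2/3,\dots$. Since every finite tree occurs in a large random graph, they argued that a jump can occur at every rational value.

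Two questions remain. First, are there other jumps? A finite cluster can change state at zero cost only when $\gamma$ is rational, unless the number of covered vertices stays the same. A first-order transition between two macroscopic phases is under no such restriction. Second, do the jumps account for the whole increase of the cover ratio? In the usual terminology [5], is the staircase complete?

The available rigorous theory does not decide these questions. Interpolation [6–9] shows that the ground-state energy has a concave limit, but concavity allows any countable set of corners. The hard problem has been solved on regular graphs of large degree [10], and the Mézard–Parisi formula was recently proved for diluted even $p$-spin models and $K$-SAT [11,12]. We know of no result that locates the corners of the present ground-state energy in the RSB region.

Here we answer the first question for all $c$, and show that the answer to the second depends on $c$ and $\gamma$. Supposing that two phases coexist, we place them in weakly coupled blocks of one random graph. Interpolation shows that the ground state follows the blocks, although its local excitation energies cannot distinguish them. We then show that only finite zero-energy clusters can reconcile these two facts.

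Several tools are borrowed. Recording local excitation energies in the limit follows the excitation metastate of Newman and Stein [13]. Lemma 4 is a zero-temperature analogue of the pinning and Bethe-state results of Refs. [14,15]. Our clusters generalize the nonbackbone pairs of Ref. [3].

Section II defines the model, states the theorems and proves their elementary parts. Section III constructs the block model. In Sec. IV we analyze its ground states and exclude jumps at irrational $\gamma$. Section V proves incompleteness, and Sec. VI concludes. Two moment estimates are derived in the appendices.

## II. Model and main results

This section defines the limiting cover ratio and states the results. It also treats the parts that follow from finite components alone.

### A. Penalty formulation and thermodynamic limit

Let $x_i=1$ if vertex $i$ is covered and $x_i=0$ otherwise. On a graph with $N$ vertices, the energy is
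$$E(\boldsymbol x)=\sum_i x_i+\gamma\sum_{\text{edges }ij}(1-x_i)(1-x_j),\qquad\gamma>0.$$
The two sums divided by $N$ are the cover ratio and the penalty ratio. We work with the uncovered set $S=\{i:x_i=0\}$, for which
$$N-E=H(S):=|S|-\gamma e(S).$$
Here $e(S)$ counts the edges inside $S$, including loops and multiple edges. Write $H^*=\max H$, and call $S$ *$t$-optimal* if $H(S)\ge H^*-t$.

For an arbitrary set function $H$, put $u_i=\min(\gamma,\,H^*-\max_{S\not\ni i}H)$. After $\gamma\mathbf 1\{i,j\in S\}$ is subtracted from $H$, the maximum is the largest of $H^*-\gamma$, $\max_{S\not\ni i}H$ and $\max_{S\not\ni j}H$. Adding an edge $ij$ therefore lowers $H^*$ by exactly
$$\min(u_i,u_j)=\int_0^\gamma \mathbf 1\{u_i>t\}\,\mathbf 1\{u_j>t\}\,dt. \tag{1}$$

Theorem 1 of Ref. [9] concerns graph parameters that are additive over disjoint unions and whose edge increments are bounded and form a conditionally negative semidefinite matrix. On $G(N,c/N)$, such a parameter divided by $N$ converges almost surely to a constant. By Eq. (1) this applies to $H^*$, so
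$$\varepsilon(c,\gamma)=\lim_{N\to\infty}N^{-1}\min E$$
exists. It is concave in $\gamma$. Its one-sided derivatives define the penalty ratios, the cover ratios and the jump:
$$\nu_\pm=\partial_\gamma^\pm\varepsilon,\qquad \rho_\pm=\varepsilon-\gamma\nu_\pm,\qquad J(c,\gamma)=\rho_+-\rho_-\ge0 .$$
The function $\rho_+$ is nondecreasing in $\gamma$. The staircase is *complete* on an interval if the measure $d\rho_+=-\gamma\,d\nu_+$ is purely atomic there.

### B. Location and total size of the jumps

**Theorem 1.** *For every $c>0$ and $\gamma>0$, we have $J(c,\gamma)>0$ if and only if $\gamma\in\mathbb Q\cap(0,1]$.*

Two consequences follow at irrational $\gamma$. First, all states with energy within $o(N)$ of the minimum have the same limiting cover and penalty ratios, because any limit of their penalty ratios is a supergradient of $\varepsilon$. Second, these ratios are jointly continuous at $(c,\gamma)$, because $\varepsilon$ is continuous in $c$ and concave in $\gamma$. Any curve of first-order transitions in the $(c,\gamma)$ plane must therefore lie on a line of constant rational $\gamma$.

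**Theorem 2.** *(a) If $c\,\mathbb P(\mathrm{Po}(c)\ge1/\gamma_1-2)\le1$, the staircase is complete on $(0,\gamma_1]$. In particular, it is complete everywhere when $c\le1$.*

*(b) For every $\xi\in(0,1)$ there are $K,\kappa,c_0>0$ such that the following hold for $c\ge c_0$ and $\gamma_0=K/\log c$. Every reduced fraction $p/q\in[\gamma_0,1]$ satisfies*
$$J(c,p/q)\le c^{-1-(1-\xi)p}, \tag{2}$$
*whereas*
$$\rho_+(c,1)-\rho_+(c,\gamma_0)\ge\kappa\,\frac{\log c}{c}. \tag{3}$$
*Hence the jumps carry only a fraction $O(c^{-1+\xi})$ of the increase on $(\gamma_0,1]$.*

The last sentence follows by summing Eq. (2), since each $p$ has at most $p/\gamma_0$ admissible denominators. For large $c$, part (a) applies with $\gamma_1=(1-o(1))/c$. The same staircase then has both a complete part and an incomplete part.

### C. Contribution of finite components

For $\gamma\ge1$, $H^*$ is the independence number, so $J=0$ for $\gamma>1$.

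We next show that there is a jump at each rational $\gamma\le1$, making the argument of Ref. [4] precise. Every finite tree occurs as a component with positive density, and the other components contribute a convex function of $\gamma$ to $H^*$. It suffices to find one tree whose $H^*$ has a corner at $\gamma$. For $\gamma=1$, a single edge works.

For rational $\gamma<1$, use the Pierce expansion
$$y_0=\gamma,\qquad n_k=\lfloor1/y_k\rfloor,\qquad y_{k+1}=1-n_ky_k.$$
The $y_k$ decrease strictly and have a common denominator, so the expansion stops at some $y_r=0$. Take the rooted tree of height $r$ in which each vertex of height $k+1$ has $n_k$ children. Maximizing from the leaves upward gives
$$H^*=\sum_v(h_v)_+,\qquad h_v=1-\sum_{w\text{ child of }v}\min\{\gamma,(h_w)_+\}.$$
Leaves have $h_v=1$, and vertices of height $k\ge1$ have $h_v=y_k$. Near the given $\gamma$, all nonroot terms are affine. The root field is affine with slope $\pm\prod_k n_k$ and passes through zero, which produces the corner.

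For Theorem 2(a), observe that when $\gamma\le\gamma_1$, vertices of degree less than $1/\gamma_1$ lie in every optimal $S$. In the limiting Poisson Galton–Watson tree, the remaining vertices form branching clusters with mean offspring $c\,\mathbb P(\mathrm{Po}(c)\ge1/\gamma_1-2)\le1$. These clusters are almost surely finite.

Up to an affine function, $1-\varepsilon$ thus equals $\mathbb E[f_C(\gamma)/|C|;\,C\neq\emptyset]$. Here $C$ is the cluster of the root, and $f_C$ is the optimum on $C$ when its outer neighbors belong to $S$. Each $f_C$ is a maximum of finitely many affine functions with integer coefficients. The second derivative of the expectation is therefore concentrated on $\mathbb Q$, which proves Theorem 2(a).

## III. Interpolation between coexisting phases

This section constructs a graph that contains both phases at a possible jump. We fix $c$, $\gamma$ and an integer $L\ge2$. The limit $L\to\infty$ is taken last.

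### A. Block model with many length scales

Put $k_0=1$ and $\eta_1=\min(1,c^{-2})/L$. For $\ell=1,\dots,L$, choose integers $R_\ell$ and $k_\ell\ge1/\eta_\ell$, and then define $\eta_{\ell+1}$, so that
$$e^{-\eta_\ell R_\ell}+\frac1{k_\ell}\sum_{r=0}^{R_\ell}c^r\le\frac1{L^2},\qquad \eta_{\ell+1}=\frac1{2Lk_\ell}. \tag{4}$$
The $k_\ell$ increase, and $\sum_{\ell\le L}\eta_\ell\le c^{-2}$.

A *type* is a vector $\tau\in\{\pm1\}^L$. Set $m(\tau)=\sum_\ell\tau^\ell$, and let $\mu_L$ be the mean of $|m(\tau)|$ for uniform $\tau$. Then $\mu_L\to\infty$. For $s\in[0,\infty]$, define the symmetric stochastic matrix
$$P_s(\tau,\tau')=\prod_{\ell=1}^L\frac{1+e^{-s\eta_\ell}\tau^\ell\tau'^\ell}{2}.$$
Each type has a block $V_\tau$ of independent size $\mathrm{Po}(N)$, and we write $n=2^LN$. Distinct vertices $i,j$ are independently joined by $\mathrm{Po}(cP_s(\tau_i,\tau_j)/N)$ edges. Loops have half this rate.

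At $s=0$ the blocks are separate graphs of mean degree $c$. At $s=\infty$ they form one homogeneous graph of mean degree $c$. These homogeneous multigraphs can be coupled to Erdős–Rényi graphs with an expected $o(N)$ changes of vertices and edges. On them, the expected maximum of $\lambda|S|-\gamma e(S)$ per vertex converges, uniformly for $\lambda\in[1/2,2]$, to
$$\Phi(\lambda)=\lambda\,[1-\varepsilon(c,\gamma/\lambda)].$$
This function is convex, and its derivative jumps by $J$ at $\lambda=1$.

Choose $\delta=\delta_N\to0$ so slowly that these convergence errors are $o(\delta)$ and $\delta\ge1/\log\log N$. On the block model we use
$$H(S)=\sum_{i\in S}\lambda_i-\gamma e(S),\qquad \lambda_i=1+\delta\,m(\tau_i)+\delta^2g_i,$$
where the $g_i$ are independent standard Gaussians. The maximizer $S^*$ is almost surely unique.

### B. Two consequences of interpolation

Let $F_\tau(t)=N^{-1}\#\{i\in V_\tau:u_i>t\}$. Differentiating the Poisson rates and using Eq. (1) gives
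$$\frac{d}{ds}\mathbb EH^*=\frac{cN}{2}\,\mathbb E\int_0^\gamma\big\langle F(t),-\dot P_sF(t)\big\rangle\,dt. \tag{5}$$
This remains true if the vertex term of $H$ is replaced by any set function independent of the edges, possibly involving extra vertices.

The characters $\prod_{\ell\in A}\tau^\ell$ are eigenvectors of $-\dot P_s$. Their eigenvalues are $\eta_Ae^{-s\eta_A}$, where $\eta_A=\sum_{\ell\in A}\eta_\ell$. Thus Eq. (5) is nonnegative. For $s\in[1,2]$, its quadratic form is at least a positive constant times $\sum_{\tau,\tau'}(F_\tau-F_{\tau'})^2$.

**Lemma 1.** *Uniformly in $s$,*
$$\frac2n\,\mathbb E\sum_{i\in S^*}m(\tau_i)\ge J\mu_L-o(1).$$

*Proof.* Compare with $s=0$ and use the symmetry of $m$ and the convexity of $\Phi$:
$$\frac{\mathbb EH^*}{n}\ge2^{-L}\sum_\tau\Phi(1+\delta m(\tau))-o(\delta)\ge\Phi(1)+\tfrac12\delta J\mu_L-o(\delta).$$
On the other hand, comparison of the model with unit weights with $s=\infty$ gives
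$$\frac1n\mathbb E\big[|S^*|-\gamma e(S^*)\big]\le\Phi(1)+o(\delta).$$
Subtract the two bounds and divide by $\delta/2$. The Gaussian terms contribute $O(\delta)$. ∎

An *attachment* consists of a finite set $Q$ of extra vertices, a term $\theta(S\cap Q)$ added to $H$, and finitely many extra edges. Each extra edge joins a prescribed vertex of $Q$ to an independent uniform vertex of a prescribed target block.

**Lemma 2.** *There are $s_N\in[1,2]$ such that, for every fixed attachment, changing its target blocks changes $\mathbb EH^*$ by $o(1)$.*

*Proof.* With any fixed attachment, $\mathbb EH^*=n\Phi(1)+o(n)$ at both $s=0$ and $s=\infty$. By Eq. (5), the quantity
$$\mathbb E\int_0^\gamma\sum_{\tau,\tau'}(F_\tau-F_{\tau'})^2\,dt \tag{6}$$
tends to zero in $L^1([1,2],ds)$. There are countably many attachments with rational $\theta$. We can therefore choose $s_N$ at which Eq. (6) tends to zero for all of them.

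By Eq. (1), an edge from $v\in Q$ to $V_\tau$ lowers $\mathbb EH^*$ by $\mathbb E\int_0^{u_v}F_\tau(t)\,dt+o(1)$. Here $u$ and $F$ refer to the attachment without that edge. By Cauchy–Schwarz, this loss is independent of $\tau$ up to $o(1)$. Now change the targets one at a time. Real $\theta$ follows by uniform approximation. ∎

From now on, $s=s_N$.

## IV. Ground-state properties in the local limit

We now pass to the infinite tree and decompose its ground states into clusters. Comparing this decomposition with Lemma 1 will bound the jump.

### A. Local excitation energies

For a finite vertex set $Q$ and $x\subset Q$, define
$$\mathcal E_Q(x)=H^*-\max\{H(S):S\cap Q=x\}.$$
These numbers lie between $0$ and $\sum_{v\in Q}(|\lambda_v|+\gamma\deg v)$, so they are locally tight.

Choose a uniform root $o$, and order neighbors at random. Pass to a subsequence along which $s_N\to s$ and every rooted ball converges in law, together with its types, its intersection with $S^*$ and its excitation energies. All limits in the block model are henceforth taken along this subsequence. Denote the limit by $(T,o,\tau,\sigma,\mathcal E)$, where $\sigma$ is the limit of $S^*$. We identify sets with their indicators.

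The tree $T$ is a Poisson($c$) Galton–Watson tree. Given $T$, the types form the stationary Markov chain with kernel $P_s$ indexed by $T$. In particular,
$$\mathbb E[\tau_v^\ell\tau_w^\ell\mid T]=e^{-s\eta_\ell d(v,w)}. \tag{7}$$

As a limit of uniformly rooted finite graphs, the decorated tree satisfies the mass-transport principle $\mathbb E\sum_vf(o,v)=\mathbb E\sum_vf(v,o)$, also after independent vertex labels are added [16]. Hence an almost sure property of the root holds at every vertex. Moreover, for a partition into finite cells defined without reference to the root, averaging a function over the root's cell preserves its expectation.

We also use the usual *cavity description*, which follows from the Mecke formula for Poisson processes. Condition on the ball of radius $R+1$ around $o$ being a given typed tree, and delete the ball of radius $R$. Up to $o(1)$ in total variation, the remainder is a fresh copy of the block model. In it, the vertices that were at distance $R+1$ are independent and uniform in their blocks.

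Define the set of limiting ground states by
$$\Omega=\{\omega\subset T:\ \mathcal E_Q(\omega\cap Q)=0\text{ for every finite }Q\}.$$
It contains $\sigma$. For $Q\subset Q'$ we have $\mathcal E_Q(x)=\min_{x'\cap Q=x}\mathcal E_{Q'}(x')$, so every zero of $\mathcal E_Q$ extends to an element of $\Omega$.

For a finite set $D$, let $\Delta_\omega(D)$ be the change of $|S|-\gamma e(S)$ when $\omega$ is replaced by $\omega\triangle D$. If $Q$ contains $D$ and its neighbors, this replacement changes $\mathcal E_Q$ by $-\Delta_\omega(D)$. Therefore, for $\omega\in\Omega$,
$$\Delta_\omega(D)\le0,\quad\text{with equality if }\omega\triangle D\in\Omega. \tag{8}$$

### B. Independence from the types

**Lemma 3.** *Given $T$, the types $\tau$ and the energies $\mathcal E$ are independent.*

*Proof.* Let $Q$ be the ball of radius $R$, and condition on the typed ball of radius $R+1$. For $\theta:2^Q\to\mathbb R$, consider the conditional expectation
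$$\Psi(\theta)=\mathbb E\max_{x\subset Q}\,[\theta(x)-\mathcal E_Q(x)].$$
By the cavity description, this is the limit of the difference of $\mathbb EH^*$ for two attachments, with terms $|x|-\gamma e(x)+\theta(x)$ and $|x|-\gamma e(x)$. By Lemma 2, $\Psi$ does not depend on the types.

The right derivative of $\Psi$ with respect to $\theta(\emptyset)$ is
$$\mathbb P\big(\mathcal E_Q(\emptyset)-\mathcal E_Q(x)\le\theta(\emptyset)-\theta(x)\ \text{ for all }x\big).$$
Since $\min\mathcal E_Q=0$, these probabilities determine the conditional law of $\mathcal E_Q$. That law is therefore independent of the types. Let $R\to\infty$. ∎

### C. Nonbackbone clusters

Fix $R\ge0$. Let $Q$ be the ball of radius $R+1$, and let $Q_1,\dots,Q_d$ be the components of $Q\setminus\{o\}$. For a state $a\in\{0,1\}$ of the root and $x_k\subset Q_k$, put
$$\mathcal F^a(x_1,\dots,x_d)=\mathcal E_Q(a,x_1,\dots,x_d)-\mathcal E_{\{o\}}(a).$$

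**Lemma 4.** *Almost surely, the zero set of $\mathcal F^a$ is a Cartesian product over the $d$ branches.*

*Proof.* Condition on $d$ and on the types of the root and its neighbors. By the cavity description, we may work in a fresh graph $G$ with independent uniform vertices $j_1,\dots,j_d$ in prescribed blocks. Then $Q_k$ is the ball of radius $R$ around $j_k$. The function $\mathcal F^a$ is the excitation energy after each weight $\lambda_{j_k}$ is lowered by $a\gamma$.

Choose $z\subset Q_1$ uniformly, fix $t\ge0$, and consider the weight shift
$$w=-a\gamma\mathbf 1_{j_1}+t(\mathbf 1_z-\mathbf 1_{Q_1\setminus z}).$$
We claim that, once $j_1$ and $z$ are forgotten, $(G,\lambda+w)$ and $(G,\lambda)$ are at total variation distance $o(1)$.

To see this, first set $w=0$ whenever $|Q_1|>k$. Given $G$, the chi-square divergence of the shifted Gaussian weights from the original ones is $\mathbb E[e^{\langle w,w'\rangle/\delta^4}\mid G]-1$, where $w'$ is a conditionally independent copy of $w$. The two supports meet with probability $O(1/N)$. The mean divergence is thus at most
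$$O(1/N)\exp\big(k(\gamma+t)^2/\delta^4\big)=o(1).$$
Letting $k\to\infty$ proves the claim.

The excitation energy on $Q_2\cup\dots\cup Q_d$ is a function of $(G,\lambda+w,j_2,\dots,j_d)$. Its limiting law therefore does not depend on $t$. With $y=(x_2,\dots,x_d)$, its zero set in the limit is
$$Z_t=\operatorname*{argmin}_y\ \min_{x_1}\big[\mathcal F^a(x_1,y)+t\,|x_1\triangle z|\big].$$
For all sufficiently small $t>0$, this equals a fixed subset $Z_{0+}$ of $Z_0$. The expected fraction of patterns $y$ lying in $Z_t$ is constant in $t$. Bounded convergence gives $Z_{0+}=Z_0$ almost surely.

If $z$ is the first coordinate of a zero of $\mathcal F^a$, then $Z_{0+}=\{y:\mathcal F^a(z,y)=0\}$. Every $z$ has positive probability, so all nonempty fibers of the zero set coincide. The same argument applies to each branch. ∎

Lemma 4 allows *splicing*. If $\omega,\omega'\in\Omega$ agree at a vertex $v$, then replacing $\omega$ by $\omega'$ on any branch at $v$ gives another element of $\Omega$.

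Call a vertex *nonbackbone* if it takes both values in $\Omega$. Call an edge $vw$ *rigid* if its ends are nonbackbone and the parity of $\omega_v+\omega_w$ is constant on $\Omega$. A *cluster* is a component of the nonbackbone vertices under rigid edges. For a cluster $C$, the set $\omega\cap C$ takes exactly two complementary values $A$ and $B$, which we call its *sides*.

**Lemma 5.** *For every finite cluster $C$, there are $\omega^A,\omega^B\in\Omega$ that agree outside $C$ and whose intersections with $C$ are $A$ and $B$. Moreover, $|B|-|A|\in\gamma\mathbb Z$, and every edge of $C$ joins $A$ to $B$.*

*Proof.* Start with any two ground states having these intersections. Consider an edge $vw$ with $v\in C$ and $w\notin C$. It is not rigid, so some value at $w$ occurs in $\Omega$ together with each value at $v$. Splicing at $v$ gives both ground states this value at $w$. Splicing at $w$ then makes them agree beyond $w$. Repeat this for each of the finitely many boundary edges.

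Equation (8) now gives $\Delta_{\omega^A}(C)=0$, so $|B|-|A|\in\gamma\mathbb Z$.

Suppose an edge of $C$ has both ends in $A$. Its removal splits $C$ into $C_1$ and $C_2$, and
$$\Delta_{\omega^A}(C_1)+\Delta_{\omega^A}(C_2)=\Delta_{\omega^A}(C)+\gamma>0.$$
This contradicts Eq. (8). The argument for $B$ is the same. ∎

### D. Absence of jumps at irrational $\gamma$

Let $Y$ be the event that the root lies in the strictly larger side of a finite cluster.

**Proposition 6.** $J\le\mathbb P(Y)+4/\mu_L$.

*Proof.* We first partition the nonbackbone vertices into finite cells. Each finite cluster is one cell. In an infinite cluster, mark vertices independently with probability $1/(Lk_L)$. Assign each vertex to the nearest marked vertex of its cluster, breaking ties with independent labels. By mass transport, the resulting cells are finite. Also by mass transport, the root lies in such a cell of size less than $k_L$ with probability at most $1/L$.

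When the root is nonbackbone, let $C$ be its cell. Put $\chi_v=1$ if $v$ is on the same side as $o$, and $\chi_v=-1$ otherwise. Define
$$\bar\chi=\frac1{|C|}\sum_{v\in C}\chi_v,\qquad X_\ell=\frac1{|C|}\sum_{v\in C}\chi_v\tau_v^\ell.$$
For any other root, set $C=\emptyset$ and $\bar\chi=X_\ell=0$. By Lemma 3, conditioning on $C$ and $\chi$ does not affect the law of the types given $T$.

Outside the nonbackbone, $\sigma_o$ is determined by $(T,\mathcal E)$ and so is uncorrelated with $\tau_o$. On a cell, $2\sigma_v-1=(2\sigma_o-1)\chi_v$. Lemma 1 and averaging over cells therefore give
$$J\mu_L\le\mathbb E\big[(2\sigma_o-1)m(\tau_o)\big]\le\mathbb E\Big|\sum_{\ell=1}^LX_\ell\Big|. \tag{9}$$
We divide the indices into three groups according to $|C|$.

*Indices with $|C|\ge k_\ell$.* Equation (7), averaging over cells, and Eq. (4) give
$$\mathbb E\big[X_\ell^2;\,|C|\ge k_\ell\big]\le\mathbb E\Big[\frac1{|C|}\sum_{v\in C}e^{-\eta_\ell d(o,v)};\,|C|\ge k_\ell\Big]\le L^{-2}.$$
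Together these indices contribute at most $1$ to Eq. (9).

*Indices with $k_{\ell-1}\le|C|<k_\ell$.* There is at most one, and it contributes at most $1$.

*Indices with $|C|<k_{\ell-1}$.* For $v\in C$, the conditional mean of $|\tau_v^\ell-\tau_o^\ell|$ is at most $2\eta_\ell k_{\ell-1}=1/L$. Replacing all these $X_\ell$ by $\bar\chi\tau_o^\ell$ thus costs at most $1$. A partial sum of the $\tau_o^\ell$ has mean absolute value at most $\mu_L$. What remains is at most
$$\mu_L\,\mathbb E\big[|\bar\chi|;\,|C|<k_L\big]\le\mu_L\big(\mathbb P(Y)+1/L\big)\le\mu_L\mathbb P(Y)+1.$$
Here we used that, on a finite cluster with sides $|B|\ge|A|$, we have $|\bar\chi|\le\mathbf 1\{|B|>|A|\}\,|B|/|C|$.

Adding the three contributions proves the proposition. ∎

If $\gamma$ is irrational, Lemma 5 forces $|A|=|B|$ in every finite cluster, so $\mathbb P(Y)=0$. Letting $L\to\infty$ gives $J=0$. Together with Sec. II C, this proves Theorem 1. ∎

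## V. Incompleteness at large mean degree

For a reduced fraction $\gamma=p/q$, Lemma 5 shows that the larger side of an unbalanced finite cluster has at least $p$ vertices. This section shows that such clusters are exponentially rare in $p$ when $c$ is large.

### A. Size of the uncovered backbone

Fix $\xi\in(0,1/10]$. It suffices to prove Eq. (2) with $3\xi$ in place of $\xi$. We take $K$ large in terms of $\xi$, and then $c$ large in terms of both. These choices do not depend on $L$ or on $\gamma\in[\gamma_0,1]$. Write
$$\Lambda=\log c,\qquad [X]=\frac{|X|}{N\Lambda/c}.$$
In the finite block model, let $\mathcal B_t$ be the intersection of all $t$-optimal sets. The following lemma is proved in Appendix A.

**Lemma 7.** $\displaystyle\lim_{t\downarrow0}\liminf_{N}\mathbb P\big(2-\xi<[\mathcal B_t\cap V_\tau]\le3\text{ for all }\tau\big)=1.$

### B. Counting unbalanced clusters

Suppose $o$ lies in the larger side $B$ of a finite cluster, with $|A|<|B|=b$. For $w\notin B$, put
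$$h(w)=\mathcal E_{B\cup\{w\}}(\emptyset)-\mathcal E_B(\emptyset).$$
Since $\mathcal E_B(\emptyset)=0$, we have $h(w)>0$ exactly when every ground state avoiding $B$ contains $w$. Thus $h>0$ on $A$. Any other vertex with $h>0$ belongs to $\omega^A$, and hence to $\omega^B$. By Eq. (8), each $v\in B$ has at most $1/\gamma$ neighbors in $\omega^B$.

For all small enough $t>0$, the following event $Y_{b,t}$ therefore occurs. There are disjoint sets $A$ and $B\ni o$, with $|A|<|B|=b$, such that:

1. the edges between $A$ and $B$ contain a spanning tree of $A\cup B$;
2. $h>t$ on $A$;
3. each $v\in B$ has at most $1/\gamma$ neighbors outside $A\cup B$ with $h\ge t$.

This event is local and open. Fatou's lemma and the portmanteau theorem give
$$\mathbb P(Y,\,|B|=b)\le\liminf_{t\downarrow0}\,\liminf_N\mathbb P_N(Y_{b,t}),$$
where $\mathbb P_N$ refers to the finite model. In that model, $\{h>t\}$ is the set $\mathcal B_t$ of the graph $G-B$.

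We bound $\mathbb P_N(Y_{b,t})$ by the expected number of choices of $A$, $B$ and the tree, assuming as we may that all blocks have at most $2N$ vertices. By the Mecke formula, $G-B$ is a fresh copy of the model, and the edges at $B$ are then drawn independently. Suppose first that $G-B$ satisfies the event in Lemma 7, and let $|A|=a$.

There are at most $b^{a+b-1}$ labeled spanning trees, since each nonroot vertex has at most $b$ possible parents. Sum over the positions of the vertices, starting from the leaves. Since $P_s$ is stochastic, each nonroot vertex of $B$ contributes a factor $c$, and each vertex of $A$ contributes at most $3\Lambda$.

Independently of the tree edges, each $v\in B$ has an asymptotically Poisson number of neighbors in $\mathcal B_t\setminus A$, with mean at least $(2-\xi)\Lambda$. We use the Chernoff bound
$$\mathbb P(\mathrm{Po}(\mu)\le y)\le e^{-\mu}(e\mu/y)^y,\qquad 0<y\le\mu. \tag{10}$$
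As $1/\gamma\le\Lambda/K$, condition 3 has probability at most $c^{-2+2\xi}$ for each $v$, independently.

When $G-B$ violates the event in Lemma 7, the same count is bounded by a constant depending on $b$ and $c$. That case vanishes in the double limit. Hence
$$\mathbb P(Y,\,|B|=b)\le\sum_{a<b}\frac{b^{a+b-1}}{a!\,(b-1)!}\,c^{b-1}(3\Lambda)^a\,c^{-(2-2\xi)b}\le\frac1c\big(3e^2\Lambda\,c^{-1+2\xi}\big)^b.$$
Summing over $b\ge p$ gives $\mathbb P(Y)\le c^{-1-(1-3\xi)p}$ for large $c$. Proposition 6 with $L\to\infty$ proves Eq. (2). Equation (3) is derived in Appendix B, which completes the proof of Theorem 2. ∎

## VI. Conclusion

We have located all discontinuities of the ground-state cover ratio of the relaxed MVC problem. At every mean degree, they are exactly the rational penalties in $(0,1]$. This confirms the staircase suggested in Ref. [4], extends it to the RSB region, and shows that it has no further jumps. An irrational penalty thus fixes the balance between cost and violation for all nearly optimal states.

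The jumps do not always account for the whole response. For large $c$, almost all of the increase on $(K/\log c,1]$ is continuous, although the jumps remain dense. We have not determined where completeness is lost. It is natural to ask whether this happens at the RSB boundary of Ref. [4], and whether the continuous part has a density.

## Appendix A: Proof of Lemma 7

We combine a forbidden-overlap estimate of the kind used in Refs. [17,18] with a soft-constraint version of Hajnal's intersection–union inequality [19]. Put $\zeta=\xi/100$ and $\mathsf v=N\Lambda^2/c$, and fix a block $V_\tau$.

Note that $P_s(\tau,\tau)\ge1-c^{-2}$. With high probability, all blocks have at most $2N$ vertices, at most $2N/c$ edges leave $V_\tau$, and $\sum_i|\lambda_i-1|=o(N)$. We also use Frieze's theorem [20]: the limiting independence ratio of $G(N,c/N)$ is $(2+o_c(1))\log c/c$ as $c\to\infty$.

### 1. First-moment bound

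With high probability, the following holds for all disjoint $S,W\subset V_\tau$ with $[S\cup W]\le6$, all $I\subset S$, and $\iota\in\{0,1\}$. If $e(S)+e(I,W)+\iota e(W)\le10\mathsf v/K$, where $e(I,W)$ counts edges between $I$ and $W$, then
$$\tfrac12[S]^2+[I][W]+\tfrac\iota2[W]^2\le[S]+[W]+\zeta. \tag{A1}$$

To prove this, fix $k=|S\cup W|$ and $x=[S\cup W]$. For large $c$, the number of choices is at most $2(6eN/k)^k\le e^{(x+\zeta/3)\mathsf v}$. If Eq. (A1) fails, the edge count is Poisson with mean at least $(x+2\zeta/3)\mathsf v$. By Eq. (10), it is at most $10\mathsf v/K$ with probability at most
$$\exp\{-\mathsf v\,[x+2\zeta/3-10K^{-1}\log(2K)]\}.$$
A union bound finishes the proof for large $K$.

Every vertex $v$ of a $\frac12$-optimal set $\hat S$ satisfies
$$\gamma\deg_{\hat S}(v)\le\lambda_v+\tfrac12, \tag{A2}$$
as one sees by removing it. Here $\deg_{\hat S}(v)$ counts the edges at $v$ inside $\hat S$. The sum of such degrees over a set $X$ with $[X]\le6$ is at most $10\mathsf v/K$, even if different vertices use different sets $\hat S$. This verifies the hypothesis of Eq. (A1) in each application below.

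Let $S=\hat S\cap V_\tau$. Replacing $S$ by a maximum independent set of the block shows, by Frieze's theorem, that $|S|-\gamma e(S)\ge(2-\zeta)N\Lambda/c$. Equation (A1), applied to subsets of $S$ with $W=\emptyset$, gives $[S]\le2+\zeta$. Consequently,
$$\big|[S]-2\big|\le\zeta,\qquad [S]-\tfrac12[S]^2\le\zeta,\qquad\gamma e(S)\le2\zeta N\Lambda/c. \tag{A3}$$
In particular, $[\mathcal B_t\cap V_\tau]\le3$.

### 2. Exclusion of an intermediate backbone

Let $t\le1/2$, and suppose that $1/2\le[\mathcal B_t\cap V_\tau]\le2-\xi$. Choose $t$-optimal sets $\hat S_0,\hat S_1,\dots$ and write
$$S_i=\hat S_i\cap V_\tau,\qquad I_i=\bigcap_{j\le i}S_j,\qquad U_i=\bigcup_{j\le i}S_j.$$
We choose them so that the $I_i$ decrease strictly, and stop at the first $k$ with $[I_k]\le2-\xi$.

*Case $[I_k]<3/2$.* The overlap $z=[S_0\cap S_k]$ satisfies
$$\tfrac12\le z\le[I_k]+[S_0\setminus I_{k-1}]\le\tfrac74.$$
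Apply Eq. (A1) with $S=S_0$, $W=S_k\setminus S_0$, $I=S_0\cap S_k$ and $\iota=1$. Together with Eq. (A3), it gives $z-z^2/2\le3\zeta$. This is impossible on $[1/2,7/4]$.

*Case $[I_k]\ge3/2$.* Put $W=U_k\setminus S_0$ and $A_i=I_i\setminus I_{i+1}$ for $i<k$. Modify $\hat S_{i+1}$ by deleting $U_{i+1}\setminus U_i$ and adding $A_i$. The gain in $H$ is at most $t\le|A_i|/2$, so
$$\sum_{v\in A_i}\lambda_v-\sum_{v\in U_{i+1}\setminus U_i}\lambda_v-\gamma e_i\le\tfrac12|A_i|.$$
Here $e_i$ counts the edges from $A_i$ that end in $U_i$ or outside the block.

In $\sum_ie_i$, an edge inside $S_0$ is counted at most twice, and an edge leaving the block at most once. If $w\in W$ first appears in $S_j$, its counted edges all end in $I_j\subset S_j$, so Eq. (A2) bounds their number. Summing over $i$ gives
$$\tfrac12|S_0\setminus I_k|\le\tfrac52|W|+2\gamma e(S_0)+2N/c+o(N).$$
By Eq. (A3), $[W]\ge(\xi-11\zeta)/5>\xi/10$.

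Choose $W'\subset W$ with $\xi/10\le[W']\le1$. Apply Eq. (A1) to $S_0$, $W'$ and $I_k$, with $\iota=0$. It gives $[W']\le4\zeta$, which is a contradiction.

### 3. Exclusion of a small backbone

Let $j_1,\dots,j_d$ be independent uniform vertices of prescribed blocks. Then
$$\lim_{t\downarrow0}\limsup_N\mathbb P\big(\text{no 1-optimal set avoids }\{j_1,\dots,j_d\}\setminus\mathcal B_t\big)=0. \tag{A4}$$
Indeed, on this event some subset of the $j_k$ costs at least $1$ to exclude jointly, while each of its members costs at most $t$ to exclude. This is a closed condition on $\mathcal F^0$ with $R=0$. By Lemma 4, its limiting probability decreases to zero as $t\downarrow0$.

Add $r$ new vertices of type $\tau$, with their edges and weights, to obtain $G^+$ from $G$. For fixed $r$, the laws of $G^+$ and $G$ differ by $o(1)$ in total variation. The new vertices form a uniform $r$-subset of their block. By Eq. (A3), the optimal set of $G^+$ contains at most $4r\Lambda/c$ of them, except with probability $o_r(1)+o(1)$. Deleting them gives
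$$H^*(G^+)-H^*(G)\le4r\Lambda/c+1. \tag{A5}$$

Now suppose $[\mathcal B_t\cap V_\tau]<1/2$ in $G$. Each new vertex independently has no neighbor in $\mathcal B_t$ with probability at least $e^{-\Lambda/2-1}$. So at least $rc^{-1/2}/3$ of them have none, except with probability $o_r(1)$ uniformly in $t$.

With high probability there are no edges among the new vertices. By Eq. (A4), with probability tending to one as $N\to\infty$ and then $t\downarrow0$, a 1-optimal set of $G$ avoids all neighbors of the selected vertices. Adding the selected vertices to it gives
$$H^*(G^+)-H^*(G)\ge rc^{-1/2}/3-2.$$
For large $c$ and $r$, this contradicts Eq. (A5). Let $N\to\infty$, then $t\downarrow0$, and then $r\to\infty$. The probability that $[\mathcal B_t\cap V_\tau]<1/2$ tends to zero. A union bound over the $2^L$ blocks proves Lemma 7. ∎

## Appendix B: Derivation of Eq. (3)

We follow Frieze's strategy [20] of combining a second moment with concentration. We use $N$ vertices of unit weight, $\mathrm{Po}(cN/2)$ edges with independent uniform ends, and $\gamma=\gamma_0=K/\Lambda$ with $K\ge2$.

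Put $\theta=e^{-2K}$ and $I=1-\theta+\theta\log\theta$. Then $1/2\le I\le1$ and $1-I=\theta(1+2K)>K\theta/I$. We can therefore fix $x<2/I$ and $\kappa>0$ with
$$x(1-K\theta x/2)=2+3\kappa.$$
Let $k=\lfloor xN\Lambda/c\rfloor$ and $\mu=ck^2/(2N)\le kx\Lambda/2$. Let $X$ count the $k$-sets with $e(S)\le\theta\mu$. Each such set has $H(S)\ge(2+3\kappa)N\Lambda/c-1$. A given $k$-set qualifies with probability $e^{-\mu I+o(N)}$.

Take two $k$-sets with $zk$ common vertices. The sum of their edge counts is $X_1+2X_2$, with independent $X_1\sim\mathrm{Po}(2\mu(1-z^2))$ and $X_2\sim\mathrm{Po}(\mu z^2)$. For any $r\in(0,1]$, Markov's inequality shows that both qualify with probability at most $e^{\mu\psi(r)}$, where
$$\psi(r)=-2\theta\log r-2(1-r)+z^2(1-r)^2.$$
For $z\le1/2$,
$$\psi(\theta)=-2I+z^2(1-\theta)^2\le-2I+zI.$$
For $z\ge1/2$ we have $(1+z)(1-\sqrt\theta)^2\ge1$, and so
$$\psi(\sqrt\theta)=-I-(1-z^2)(1-\sqrt\theta)^2\le-2I+zI.$$
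It follows that
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le e^{o(N)}\sum_{j=0}^k\binom kj\Big(\frac kN\Big)^je^{\mu Ij/k}\le\exp\big(k\,x\Lambda\,c^{\,xI/2-1}+o(N)\big).$$
Since $xI<2$, we obtain
$$\mathbb P(X>0)\ge\exp\big(-o_c(1)\,N\Lambda/c\big). \tag{B1}$$

Next, expose the edges in independent groups according to their larger endpoint. The optimum $H_i^*$ on $G-i$ does not depend on group $i$, and $0\le H^*-H_i^*\le1$. For an optimal set $S$,
$$\sum_i(H^*-H_i^*)\le\sum_{i\in S}\big(1-\gamma\deg_S(i)\big)\le H^*.$$
These are the hypotheses of the self-bounding inequality [21], which states that
$$\mathbb P(H^*\ge\mathbb EH^*+y)\le\exp\Big(-\frac{y^2}{2\,\mathbb EH^*+2y/3}\Big).$$
If $\mathbb EH^*\le(2+2\kappa)N\Lambda/c$ for arbitrarily large $N$, this gives $\mathbb P(X>0)\le e^{-\kappa'N\Lambda/c}$ with $\kappa'>0$ independent of $c$. For large $c$, that contradicts Eq. (B1). Hence
$$1-\rho_+(c,\gamma_0)\ge1-\varepsilon(c,\gamma_0)\ge(2+2\kappa)\Lambda/c.$$
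Finally, $1-\rho_+(c,1)$ is the independence ratio, which is at most $(2+\kappa)\Lambda/c$ for large $c$. Subtracting gives Eq. (3). ∎
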